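# Weisfeiler Leman with Derivatives: Outerplanar Graphs Span the Invariants of Positions and Velocities

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks based on the 2-WL test approximate all continuous invariant and equivariant functions of 3D point clouds, with or without velocities. We determine when this remains true for derivatives. Firstly, we prove that the polynomial $O(3)$-invariants of particles carrying at most two vectors each are spanned by products of inner products whose graph is *outerplanar*. Secondly, we deduce that PPGN represents every smooth invariant of position-velocity pairs exactly, and that WeLNet represents every smooth equivariant map of positions exactly. Finally, we show that both statements are sharp. PPGN fails with three vectors per particle, and WeLNet, at any depth and width, fails to approximate an explicit equivariant polynomial of positions and velocities in $C^{11}$. Vector-valued pair features repair the latter failure.

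## 1. Introduction

Learned models of particle systems are routinely differentiated. Forces are gradients of an energy, vibrational spectra come from its Hessian, and anharmonic corrections use higher derivatives. Expressivity guarantees for such models should therefore cover derivatives.

The guarantees for networks based on the Weisfeiler-Leman (WL) hierarchy concern values. The 1-WL test is incomplete on 3D point clouds (Pozdnyakov & Ceriotti, 2022), while 2-WL is complete (Delle Rose et al., 2023). Hordan, Amir and Dym (2024), henceforth HAD, extended completeness to position-velocity pairs. They also added a pooling layer to the PPGN architecture of Maron et al. (2019), and proved that the resulting model, WeLNet, approximates all continuous equivariant maps in five iterations.

We ask whether these universality theorems survive differentiation. Separation alone cannot decide this: $t^3$ separates the points of the line, yet every smooth function of $t^3$ has derivative zero at the origin. There is also a concrete reason for doubt. The Taylor expansion of a PPGN contains only graph polynomials of treewidth at most two, whereas general invariants involve all graphs. A positive answer requires that the identities of three-dimensional space reduce *every* graph to treewidth two.

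### 1.1 Contributions

**Contribution 1: An outerplanar fundamental theorem.** We prove that this reduction is possible for positions and velocities, and that outerplanar graphs suffice (Theorem 4.1).

**Contribution 2: Smooth universality.** We obtain exact representation of polynomial and smooth targets, and approximation with all derivatives (Theorem 5.1).

**Contribution 3: Sharp limits.** With $q$ vectors per particle and sufficiently many particles, PPGN is smoothly universal if and only if $q\le2$, and WeLNet if and only if $q=1$ (Theorem 6.1). Even for $q=1$, no constant number of iterations suffices (Theorem 6.2).

## 2. Related Work

**Polynomial expressivity.** All invariant polynomials can be computed using rotation representations whose order grows with the degree (Dym & Maron, 2021; Maennel et al., 2024; Hordan et al., 2026). Dym et al. (2026) need only scalars and vectors, but prove separation and uniform approximation. Villar et al. (2021) express equivariant maps through invariant coefficients, without restricting the graphs involved.

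**Graph polynomials.** The link between WL and treewidth is due to Dvořák (2010) and Dell et al. (2018). Puny et al. (2023) studied the polynomials that PPGN-type models compute on general graphs, and our passage between graphs and networks follows this line. Komiske et al. (2020) used dimension-dependent identities to relate graph polynomials of particle momenta.

**Invariant theory.** Weyl (1946) showed that inner products generate the orthogonal invariants, and De Concini and Procesi (1976) gave a monomial basis. The closest ancestor of our theorem is Kempe's (1894): non-crossing products of brackets $[ij]$ span the invariants of $SL_2$. Inner products of null vectors in $\mathbb C^3$ are *squares* of brackets, so most of Kempe's monomials are unavailable to us.

## 3. Problem Setup

### 3.1 Mathematical Notation

There are $n\ge2$ particles. Particle $i$ has a position $x_i\in\mathbb R^3$ and $q-1$ further vectors $v_i,v_i',\dots$ that are unaffected by translation. Put $y_i=x_i-\frac1n\sum_kx_k$. The *vectors of node $i$* are $y_i,v_i,v_i',\dots$.

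An *invariant* is a scalar function unchanged by translations, $O(3)$ and permutations. A *field* $F=(F_1,\dots,F_n)$, with $F_i\in\mathbb R^3$, is translation invariant and equivariant to $O(3)$ and permutations. The equivariant maps of HAD are the maps $(x_i,v_i)\mapsto(x_i+F_i,F_i')$ with $F,F'$ fields.

A *Gram monomial* is a product of inner products of node vectors. Its multigraph has one vertex per node and one edge or loop per factor. It is *outerplanar* if it can be drawn in a disk without crossings, with all vertices on the boundary. Its *pattern sum* is obtained by summing over all maps from the vertices to $[n]$. In a *rooted* pattern sum, one or two vertices are held fixed.

### 3.2 Architectures

The input $\mathbf c_0(i,j)$ consists of the indicator of $i=j$ and the Gram matrix of the vectors of nodes $i$ and $j$. The squares of the inputs of HAD are linear in these features, and determine them by double centering. A PPGN iteration is

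$$\mathbf c_{t+1}(i,j)=\Big(\mathbf c_t(i,j),\ \sum_k\phi_t(\mathbf c_t(i,k))\odot\phi_t'(\mathbf c_t(k,j))\Big).$$

The multiplicative update of HAD yields the same functions. After $T$ iterations we use one of three outputs.

- **PPGN** outputs the invariant $\psi\big(\sum_{i,j}\phi(\mathbf c_T(i,j))\big)$.
- **WeLNet** outputs the field $F_i=\sum_k\big(\psi_1(\mathbf c_T(i,k))(x_k-x_i)+\psi_2(\mathbf c_T(i,k))v_k+\cdots\big)$.
- **PPGN with vector features** also receives the inner products of the vectors of $i$ and $j$ with a formal vector $u$. Every feature is kept either independent of $u$ or linear in $u$. The output $\langle u,F_i\rangle$ is the $i$-th row sum of a linear feature.

All pointwise maps are smooth, and all widths are finite but arbitrary.

### 3.3 Extensions and Limitations

The positive results allow scalar node features, which enter as vertex weights. We give no bound on the width, and we use complete graphs. The obstructions of Section 6 occur at the origin, where all particles coincide and are at rest.

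## 4. Outerplanar Graphs Span the Invariants

**Theorem 4.1.** *Let each of $N$ nodes carry $q\le2$ vectors in $\mathbb R^3$. Every $O(3)$-invariant polynomial in these vectors is a linear combination of outerplanar Gram monomials. If $q=1$ and the polynomial is linear in node $1$, the graphs can be drawn with nodes $1$ and $2$ consecutive on the boundary.*

Outerplanar graphs have treewidth at most two. Forests do not suffice, since the inner products of three vectors are algebraically independent. The same argument with four vectors shows that the theorem fails in $\mathbb R^4$.

*Proof idea.* We show that every nonzero invariant tensor has a nonzero outerplanar contraction. A bundle of $j$ edges transmits spin $j$ without loss. After subtracting its mirror image it transmits spin $j-1$, with an amplitude vector in $\mathbb C^j$, and these amplitudes can cancel. We build the graph around the narrowest place of the tensor. There the relevant amplitudes are equal odd integers, so they cannot cancel. The full proof is in Appendix A.

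## 5. Smooth Universality

**Theorem 5.1.** *Take $T=n$. Consider PPGN for invariants with $q\le2$, WeLNet for fields with $q=1$, or PPGN with vector features for fields with $q\le2$. In each case:*

1. *Every polynomial target is computed exactly with polynomial pointwise maps.*
2. *Every smooth target is computed exactly by one fixed polynomial network followed by a smooth final map.*
3. *With MLPs having any fixed smooth non-polynomial activation, every smooth target is approximated in $C^r$ on compact sets, for every $r$.*

*Proof idea.* Triangulate each outerplanar graph and remove one ear per iteration. Smooth targets reduce to polynomial ones by theorems of Schwarz and Malgrange. See Appendix B.

## 6. Sharp Limits

Put $w_k=y_k+v_k$ and define the pseudoscalar

$$P=\sum_{a,b,c}\det(y_a,v_b,w_c)\,\langle y_a,v_b\rangle\langle v_b,w_c\rangle\langle w_c,y_a\rangle .$$

**Theorem 6.1.** *For all sufficiently large $n$, on any ball about the origin, and with unrestricted depth and width:*

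1. *For $q\ge2$, the field $F_i=P\,(y_i\times v_i)$ is not a $C^{11}$ limit of WeLNets.*
2. *For $q\ge3$, the invariant $P\sum_i\det(y_i,v_i,v_i')$ is not a $C^{12}$ limit of PPGNs.*

The two failures have one cause. WeLNet's pooling treats the output direction as one more vector at node $i$, and three vectors at one node can force a copy of $K_4$.

**Theorem 6.2.** *If PPGNs with $T$ iterations approximate all invariant polynomials in $C^r$ near the origin, then $T\ge(1-o(1))\log_2\log_2\min(n,r)$.*

Both theorems are proved in Appendix C.

## 7. Conclusion and Future Work

On position-velocity pairs, 2-WL networks compute the entire invariant ring, and two vectors per particle is the most for which this holds. Equivariant pooling reaches its limit one vector earlier. The optimal number of iterations, between order $\log\log n$ and $n$, remains open.

## Appendix A. Proof of Theorem 4.1

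### A.1 Reduction to Tensors

We work over $\mathbb C$. Let $V_l$ be the irreducible representation of $SO(3)$ of spin $l$. Give $V=V_1$ a weight basis whose only nonzero products are $\langle e_+,e_-\rangle=1$ and $\langle e_0,e_0\rangle=-2$.

The space $V^{\otimes d}$ contains spin $d$ once, through an embedding $\iota$ into the symmetric tensors. Its copies of spin $d-1$ are given by the maps $\iota_g$, where $g\in\mathbb C^d$ has sum zero. Up to scale, $\iota_g$ sends the highest and lowest weight vectors to
$$\sum_i g_i\;e_\pm^{\otimes(i-1)}\otimes e_0\otimes e_\pm^{\otimes(d-i)} .$$
Contracting $\iota_g$ with $\iota_{g'}$ gives $g\cdot g'$ times a nondegenerate pairing.

A vertex has a spin $l\ge1$ and one of two kinds. A *plain* vertex has $d=l$ slots and uses $\iota$. A *flexible* vertex has $d=l+1$ slots and may use any $\iota_g$. For a set $S$ of vertices, put $V_S=\bigotimes_{i\in S}V_{l_i}$ and $d(S)=\sum_{i\in S}d_i$. Call $S$ *even* if $d(S)$ is even. A *contraction* applies such an embedding at each vertex and pairs the slots along the edges of a multigraph.

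**Proposition A.1.** *If $[N]$ is even, every nonzero invariant $\Lambda\in V_{[N]}$ has a nonzero outerplanar contraction. If all vertices are plain and $l_1=1$, vertices $1$ and $2$ can be taken consecutive.*

*Proof of Theorem 4.1.* Fix the degree $d_i$ in each node, and induct on the total degree, which is even. Nodes of degree zero can be placed anywhere, so we omit them. Multiples of loops are covered by induction.

If the theorem fails, a nonzero invariant tensor in $\bigotimes_i\mathrm{Sym}^{d_i}(V\otimes\mathbb C^q)$ is annihilated by the permitted monomials and by all multiples of loops. Assign one of the $q$ channels to each slot so that the resulting tensor in $\bigotimes_iV^{\otimes d_i}$ is nonzero. It is traceless at each node. All permitted contractions kill it, however the slots within each node are permuted.

Traceless tensors in $V^{\otimes d}$ have $S_d$-type $(d)$ with spin $d$, type $(d-1,1)$ with spin $d-1$, or type $(1,1,1)$ (Weyl, 1946, Ch. V). The last type is absent, because two of any three slots share a channel. For $q=1$ only the first is present. The group algebra of $S_d$ acts as the full matrix algebra on each type. Projecting onto one copy at each node therefore gives a counterexample to Proposition A.1. ∎

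### A.2 Spins on Subsets

Let $E\subseteq V_U$ be a nonzero subrepresentation whose irreducible summands all have spin $s$. Spin $t$ *occurs* on $S\subseteq U$ if the spin-$t$ projection of the factor $V_S$ does not kill $E$. For nested or disjoint sets these projections commute, so spins can occur *jointly*. Call $t$ *polar* on $S$ if $t\equiv d(S)\pmod2$, and *axial* otherwise. The *support* on $S$ of a subspace is the smallest $E'\subseteq V_S$ such that $E'\otimes V_{U\setminus S}$ contains it.

Suppose $s\ge1$. For $w\in U$, let $s_w$ be the least spin on $U\setminus w$, and put $k_w=s+l_w-s_w$. We say that $w$ *closes* if $s_w=0$. This forces $l_w=s$.

We use the classical bracket calculus (Grace & Young, 1903). A copy of $V_s$ in $E$ is an invariant tensor on $\{0\}\cup U$, where $l_0=s$. Equivalently, it is a functional $\lambda$ on polynomials in the brackets $[ij]=\det(\xi_i,\xi_j)$ of degree $2l_i$ in each $\xi_i\in\mathbb C^2$. We need four standard facts.

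- Complementary subsets of $\{0\}\cup U$ have equal spins.
- The polynomials of spin at most $l_i+l_j-k$ on $\{i,j\}$ are the multiples of $[ij]^k$. Thus $k_w$ is the largest $k$ for which some $\lambda$ is nonzero on a multiple of $[0w]^k$.
- On four vertices $a,b,c,d$, the polynomials are a fixed monomial times the binary forms in any two of the three terms of $[ab][cd]-[ac][bd]+[ad][bc]=0$.
- A set on which spin $t$ occurs can be *collapsed* to one vertex of spin $t$ by an equivariant map, keeping a chosen spin-$t$ component nonzero.

**Lemma A.2.**

1. *Some $w\in U$ has $k_w\ge\min(s,l_w)$.*
2. *If $w$ closes and $w'\ne w$, a spin at most $|l_w-l_{w'}|+k_{w'}$ occurs on $\{w,w'\}$.*

*Proof.* (1) We may take $E$ irreducible. Induct on $|U|$; for $|U|=1$ we have $k_w=2s$. Suppose $k=k_w<\min(s,l_w)$ for some $w$. Then $\lambda([0w]^kG)$ depends only on $G|_{\xi_0=\xi_w}$. This defines a nonzero functional in which $0$ and $w$ are merged into a vertex $0'$ of spin $s+l_w-k>s$.

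By induction it is nonzero on a monomial divisible by $[0'w']^{\min(s,l_{w'})}$ for some $w'$. Lift this monomial by giving those brackets to $0$, which has $2s-k>s$ free ends. Hence $k_{w'}\ge\min(s,l_{w'})$.

(2) Collapse $U\setminus\{w,w'\}$ to a vertex $r$ of spin $l_{w'}$, and put $D=2\min(s,l_{w'})$. The functional is nonzero on a multiple of $([0w'][wr])^i([ww'][0r])^{D-i}$ for some $i$. Then $i\le k_{w'}$, and a spin at most $l_w+l_{w'}-D+i$ occurs on $\{w,w'\}$. ∎

Call $E$ *reduced* if exchanging two plain vertices of equal spin acts on $E$ as $-1$, and spin $0$ occurs on no nonempty even subset.

**Lemma A.3.** *Let $E$ be reduced and $|U|\ge2$. Suppose every vertex is plain and closes, so that all have spin $l=s$. Then there are $w,w'$ such that:*

- *the least spin $s''$ on $U\setminus\{w,w'\}$ satisfies $0<s''<l$;*
- *the least spin $s'$ occurring jointly with it on $U\setminus w$ satisfies $0<s'\le l$.*

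*Proof.* Since $U\setminus w$ is not even, $l$ is odd and $|U|$ is even. A single vertex has positive spin, so $|U|\ge4$. The set $U\setminus\{w,w'\}$ is even, so $s''>0$.

Suppose $s''<l$. Then $s'\ge l-s''>0$. After collapsing $U\setminus\{w,w'\}$ to $r$, the polynomials are spanned by
$$([0w][0w'][ww'])^{l-s''}([0w][w'r])^i([0w'][wr])^{2s''-i}.$$
Each is divisible by $[0w]^l$ or $[0w']^l$. So $s'\le l$, after exchanging $w$ and $w'$ if necessary.

It remains to refute the assumption that $s''\ge l$ for all pairs. Number the vertices $1,2,\dots$, and fix $\lambda$ with a nonzero spin-zero component $\lambda_0$ on $U\setminus1$. Let $t$ be the least spin on $\{2,3\}$ in $\lambda_0$. By antisymmetry and Lemma A.2(1), $1\le t\le l$.

*Case $t<l$.* Collapse $U\setminus\{1,2,3\}$ to a vertex $r$ of spin $t$. By the assumption, $\lambda$ kills the multiples of $[ri]^{t+1}$ for $i=1,2,3$. Put $A=[01][23]$, $B=[03][12]$ and $C=[02][13]$, so that $A=C-B$. For $G$ divisible by $[23]^t$, put
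$$\lambda^\sharp(G)=\lambda\big(G\,[r2]^t[r3]^t/[23]^t\big).$$
The choice of $t$ gives $\lambda^\sharp(A^{2l})\ne0$.

We use the identity $[r1][23]=[r2][13]-[r3][12]$ twice. First, modulo $[r3]^{t+1}$, it turns the monomial evaluated in $\lambda^\sharp(A^lC^l)$ into its image under $1\leftrightarrow2$. Antisymmetry gives $\lambda^\sharp(A^lC^l)=0$, and likewise $\lambda^\sharp(A^lB^l)=0$.

Second, for $1\le i\le t$, modulo $[r2]^{t+1}$ and $[r3]^{t+1}$,
$$([r1][23])^{t+1}[r2]^{i-1}[r3]^{t-i}\equiv\pm\tbinom{t+1}{i}[r2]^t[r3]^t[12]^i[13]^{t+1-i}.$$
So $\lambda^\sharp$ kills the multiples of $A^tB^iC^{t+1-i}$. As $t<l$, these span the forms of degree $2l$ divisible by $A^tBC$. Expanding $A^l(C-B)^l$ now gives $\lambda^\sharp(A^{2l})=0$, a contradiction.

*Case $t=l$.* We need a case of Jordan's lemma: if all pairs among three spin-$l$ vertices have spin at least $l$, the triple has no spin $p\in[1,l]$. Indeed, after collapsing the complement, the polynomials are the $(l-p)$-th power of the triangle times the binary forms of degree $2p$. The functional kills the multiples of the $(p+1)$-th powers of three pairwise independent linear forms. These span, because the first two miss only the middle monomial, which the third supplies.

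Collapse $\{2,3\}$ in $\lambda_0$ to spin $l$ and apply Lemma A.2(1). This gives a triple, say $\{2,3,4\}$, with a spin at most $l$, which must be $0$. Then $U\setminus\{1,2,3,4\}$ is even and has spin $0$, so it is empty.

By the assumption, all pairs in $U$ now have spin at least $l$. Hence $\{2,3,4\}$, and so $\{0,1\}$, has no spin in $[1,l]$. Collapse $\{3,4\}$ to a vertex $3$ of spin $l$, so that $\lambda(A^{2l})\ne0$. On $A^lC^l$, the functional sees only the spin-zero component on $\{0,1\}$. This component is $A^{2l}\int_{SU(2)}|g_{11}|^{2l}\,dg=A^{2l}/(l+1)$. But $\lambda(A^lC^l)=0$ by antisymmetry in $1,2$, a contradiction. ∎

### A.3 Realizations

A *fragment* on $U$ is an outerplanar graph on $U\cup\{\infty\}$ with embeddings chosen at the vertices of $U$. The $j$ edges at $\infty$, in their drawn order, are its *legs*. A fragment defines an equivariant map $V_U\to V^{\otimes j}$. The following operations preserve outerplanarity: reversing the legs, joining two fragments leg by leg, substituting a fragment for a vertex, and attaching a new vertex to the last legs.

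A *realization* of $E$ is a linear combination $R$ of fragments of the following form.

- For polar $s$, it has $j=s$ legs and $R(E)=\iota(V_s)$.
- For axial $s\ge1$, it has $j=s+1$ legs, changes sign under reversal, and $R(E)=\iota_f(V_s)$ for a nonzero *vector* $f$.

Write $\bar f$ for the reversal of $f$; the vector of a realization satisfies $\bar f=-f$. In both cases, **$R$ kills every spin greater than $s$ in $V_U$.**

We prove Proposition A.1 by induction on $N$. From now on, assume its first statement for fewer than $N$ vertices. Then every polar $E$ with $|U|\le N-2$ has a realization: add a plain vertex of spin $s$ (none if $s=0$), take a nonzero outerplanar contraction, and call the new vertex $\infty$.

**One step.** Put $s'=s_w$. Let $R'$, with $j'$ legs, realize the support on $U\setminus w$ of the spin-$s'$ component of $E$. Then $R'$ maps $E$ onto the unique copy of $V_s$ in $V_{s'}\otimes V_{l_w}$. Define
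$$2a=j+j'-d_w,\qquad 2b=j+d_w-j',\qquad 2c=j'+d_w-j.\tag{1}$$
Parity and the triangle inequalities make $a,b,c$ nonnegative integers. Attach $w$ to the set $C$ of the last $c$ legs. The new legs are the first $a$ old legs, called $A$, followed by $b$ legs of $w$, called $B$.

Let $f$ be the vector of $R'$ if $s'$ is axial, and let $w$ use $\iota_g$ if it is flexible. Put $\varphi=\sum_Af_i$ and $\psi=\sum_Bg_i$. Write $f_A$ for $f$ restricted to $A$ and extended by zero, and similarly $g_B$.

**Lemma A.4.** *With $\theta$ and $h$ as below, the step realizes a polar $s$ if $\theta\ne0$. For axial $s$, subtracting the reversal gives a realization with vector $h-\bar h$, provided this is nonzero.*

| $s'$ | $w$ | $\theta$ | $h$ |
|---|---|---|---|
| polar | plain | $1$ | $2\cdot1_A$ |
| axial | plain | $\varphi$ | $2\varphi1_A-f_A$ |
| polar | flexible | $\psi$ | $2\psi1_A+g_B$ |
| axial | flexible | $\varphi\psi-\frac12\sum_Cf_ig_i$ | $2\theta1_A-\psi f_A+\varphi g_B$ |

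*Proof.* Contract the highest weight vector of $V_{s'}$ with the lowest of $V_{l_w}$. Pair leg $i$ with $e_++\zeta_ie_0+\zeta_i^2e_-$. Up to a nonzero constant, the result is $\Theta\prod_A\zeta_i^2$, where in the four cases $\Theta$ is
$$1,\qquad\sum_A\frac{f_i}{\zeta_i},\qquad\sum_Bg_i\zeta_i,\qquad\Big(\sum_A\frac{f_i}{\zeta_i}\Big)\Big(\sum_Bg_i\zeta_i\Big)-\frac12\sum_Cf_ig_i .$$
The value at $\zeta=(1,\dots,1)$ sees only spin $j$. The gradient there, modulo constant vectors, sees only spin $j-1$ and is proportional to the vector of its embedding. The value is $\theta$ and the gradient is $h$. ∎

**A double step.** Take the least spin $s''$ on $U\setminus\{w,w'\}$, and then the least spin $s'$ occurring jointly with it on $U\setminus w$. Realize the support of this joint component on $U\setminus\{w,w'\}$, attach $w'$, and attach $w$. All other components are killed along the way, so Lemma A.4 applies to both attachments.

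### A.4 Realizing Axial Spins

In this subsection, $s\ge1$ is axial and $|U|\le N-1$. Call a vector *good* if it is integral with odd first entry. Vectors may be rescaled.

Call $E$ *$m$-thick* if it is reduced, all its vertices are plain, and:

- **(T1)** every positive spin that occurs is at least $2m-1$;
- **(T2)** every spin on a pair $\{w,w'\}$ is at least $|l_w-l_{w'}|+2m-1$;
- **(T3)** if positive spins $t,t'$ occur jointly on $S$ and $S\sqcup\{w\}$, then $t+t'-l_w\ge2m-2$.

These properties pass to the supports used in a step.

**Lemma A.5.** *An $m$-thick $E$ has a realization with a good vector whose first $m$ entries are equal. If all vertices have the same spin $l\ge s$, the vector can also be taken nonnegative on its first half.*

*Proof.* Induct on $|U|$, which is at least $2$ because a plain vertex is polar.

Consider a step from $s'>0$ to an axial $s$, with $s+l_w-s'\ge2m-1$. By (1) and (T3), $a,b\ge m$. By Lemma A.4 the new vector is integral, and its first $m$ entries all equal $1$ (after scaling) or $2\varphi-f_1$. Both are odd.

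If all vertices have spin $l\ge s,s'$, then (1) gives $a\le\lceil j'/2\rceil$ and $a\le\lceil j/2\rceil$. For axial $s'$, the first bound gives $0\le f_i\le\varphi$ on $A$. So $h\ge0$ in both cases. The second bound makes $\bar h$ vanish on the first half, so nonnegativity is preserved.

It remains to choose the step.

*No vertex closes.* Use the vertex of Lemma A.2(1). It has $k_w\ge2m-1$ by (T1). For equal spins $l\ge s$, it also has $s_w\le l$.

*Some vertex closes and some $w'$ does not.* Use $w'$, which has $k_{w'}\ge2m-1$ by Lemma A.2(2) and (T2). By antisymmetry, this case does not arise when all spins are equal.

*Every vertex closes.* Use the double step of Lemma A.3. Both $s'+l-s''$ and $2l-s'$ are at least $2m-1$ by (T1), so the analysis above covers every attachment with an axial result. If $s'$ is polar, we need $\theta\ne0$ when attaching $w'$. Either $\theta=1$, or $s''$ is axial and $\theta=\varphi$. In that case (1) gives $1\le a\le(s''+1)/2$, so $\varphi>0$ by the inductive nonnegativity. ∎

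**Lemma A.6.** *Every $E$ of axial spin $s\ge1$ has a realization with a good vector.*

*Proof.* Induct on $|U|$. A single vertex is flexible, and we take $(1,0,\dots,0,-1)$.

Suppose the least spin on a proper subset of size at least two is polar. Realize it, replace the subset by a plain vertex (by nothing, for spin $0$), apply induction, and substitute back. So we may assume that all these least spins are axial.

We may also assume that $E$ is reduced. Otherwise $(1+\tau)E\ne0$ for an exchange $\tau$ of two equal plain vertices. In $(1+\tau)E$ that pair has only polar spins, so the previous paragraph applies, and we compose the resulting realization with $1+\tau$.

If all vertices are plain, $E$ is now $1$-thick and Lemma A.5 applies. So assume there is a flexible vertex.

*Steps that succeed.* A plain, non-closing $w$ with $k_w\ge1$ has $a,b\ge1$ and gives a good vector. A flexible $w$ never closes, since $U\setminus w$ would be even. For such a vertex we choose $g$ as follows.

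- Let $s'$ be polar, so $b\ge1$. If $b\ge2$, put $1,-1$ on the last two legs. If $b=1$, take $\psi=1$, giving $h=(2,\dots,2,1)$.
- Let $s'$ be axial, so $a,b,c\ge1$, and let $f$ be nonconstant on $C$. A suitable $g$ supported on $C$ gives $h=1_A$.
- Let $s'$ be axial and $f$ constant on $C$. Then $\varphi=cf_1\ne0$, and $c\le a$ because $\bar f=-f$. If $b\ge2$, put $1,-1$ on the last two legs. If $b=1$, then $k_w=1$, $c=l_w$ and $a=s$. Taking $\psi=1$ gives an integral vector with first entry $(c-2)f_1$.

Thus a flexible vertex succeeds unless $k_w=1$, $l_w$ is even, and $l_w\le s$.

*The remaining case.* Suppose no vertex succeeds. Then the vertex $w$ of Lemma A.2(1) is plain and closes. By Lemma A.2(2) and the axiality of pairs, every other plain vertex has $k\ge1$, so it closes too. Pick a flexible vertex $p$. The set $S=U\setminus\{w,p\}$ is nonempty and even, and the polar spin $l_p$ occurs on it. Let $s''>0$ be its least spin.

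If $s''<l_p$, use the double step that attaches $p$ and then $w$. Here $0<s'<2s$, so attaching $w$ succeeds. When attaching $p$ we have $s'+l_p-s''\ge2$, so the list above applies if $s'$ is axial. If $s'$ is polar, then $b,c\ge1$. Let $g$ be $1$ on a new leg and $-1$ on the slot attached to the last old leg. Then $\theta$ is $1$ or $\varphi-f_1/2$, and is nonzero.

If $s''=l_p$, then $S$ is a single plain vertex $w'$. It closes, so all three vertices have spin $s\ge2$. Antisymmetry and $k_p=1$ leave only spin $2s-1$ on $\{w,w'\}$. This is embedded by the vector $f$ equal to $1$ on the slots of $w$ and $-1$ on those of $w'$.

Join $p$ to $w$ by $s-1$ edges and to $w'$ by one edge. The legs are one from $w$, one from $p$, and $s-1$ from $w'$, in this order, which gives an outerplanar fragment. The calculation of Lemma A.4 does not depend on the positions of $A,B,C$. Here $f$ is nonconstant on $C$ and $b=1$, so modulo constants the available vectors $h$ include $1_B$ and $f_A$. Take $h=f_A-1_B=(1,-1,\dots,-1)$. Then $\frac12(h-\bar h)$ is good. ∎

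### A.5 Proof of Proposition A.1

If some vertex $p$ is flexible, realize the support of $\Lambda$ on the other vertices by Lemma A.6, with vector $f$. Joining to $p$ with $\iota_f$ gives a nonzero multiple of $f\cdot f\ne0$.

Now let all vertices be plain. For $N\le3$, the invariant is unique up to scale, and the unique loopless multigraph with these degrees detects it. Let $N\ge4$, and suppose all outerplanar contractions kill $\Lambda$.

Call $S$ *nontrivial* if $2\le|S|\le N-2$. The least spin on a nontrivial set is axial. Otherwise, realize its support on $S$, then realize the support of the result on the complement, and join the two. Applying this also to $(1+\tau)\Lambda$ shows that $\Lambda$ is antisymmetric in vertices of equal spin. Moreover, no proper nonempty even set has spin $0$.

Let $\sigma$ be the least positive spin occurring on any set. Let $\mu\ge0$ be the least value of $s+s'-l_v$ over partitions $[N]=S\sqcup\{v\}\sqcup S'$ and jointly occurring positive spins $s,s'$ on $S,S'$. Let $m$ be the largest integer with $2m-1\le\sigma$ and $2m-2\le\mu$.

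The least spin on a pair exceeds $|l_w-l_{w'}|$ by an odd number. This number is at least $\mu$, as we see by taking $v$ to be the larger of the two vertices. Hence all supports used below are $m$-thick. We realize the axial ones by Lemma A.5, always treating the two sides in succession as above.

*Case 1: $\mu<\sigma$.* Take $S,v,S',s,s'$ attaining $\mu$. Then $s,s'<l_v$. No other pair $t\le s$, $t'\le s'$ occurs: minimality excludes positive pairs, and a zero on one side forces $l_v$ on the other. The two realizations therefore isolate this component. Attach $v$ to one and join the result to the other.

If both spins are polar, then $\theta=1$. Otherwise we may take $s$ axial, with vector $f$, and (1) gives $a=\lfloor\mu/2\rfloor+1=m$. For polar $s'$ we get $\theta=mf_1\ne0$. For axial $s'$, with vector $f'$, we get
$$h\cdot f'=m(2m-1)f_1f_1'\ne0 .$$
Each outcome is a contradiction.

*Case 2: $\sigma\le\mu$, and some vertex $i$ has spin $\sigma$.* Lemma A.2(1) gives a vertex $v$ such that the least spin $s'$ on $\{i,v\}$ is at most $l_v$. It is axial, hence positive. Take $S=\{i\}$. Then $\mu\le\sigma+s'-l_v\le\sigma$, so $\mu=\sigma$, and this number is odd. No smaller pair occurs and $a=m$, so the calculation of Case 1 applies.

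*Case 3: $\sigma\le\mu$, and $\sigma$ occurs on a nontrivial set $S$.* Realize spin $\sigma$ on both sides and join them along $j\le\sigma+1$ edges. The spin-$\sigma$ component contributes a nonzero amount. In the axial case this holds because $m=\lfloor j/2\rfloor$, so $f\cdot f'=2mf_1f_1'$. Only the spin-zero component $\Lambda_0$ could cancel this contribution. We show that each graph in the combination kills $\Lambda_0$.

If $\Lambda_0\ne0$, then $j$ is odd. Let $x\in S$ be the endpoint of the middle crossing edge, and split the arc $S$ as $S_1,x,S_2$. No edge joins $S_1$ to $S_2$. Let $j_1,j_0,j_2$ count the crossing edges at these three parts.

The spin that a graph detects on a set is at most the number of edges leaving that set. So the graph detects only spins $t_1,t_2$ on $S_1,S_2$ with
$$t_1+t_2\le l_x-j_0+j_1+j_2\le l_x+j-2<l_x+\mu .$$
In $\Lambda_0$, the spin on $S_2$ equals the spin on $S_2\cup S^c$. By the definition of $\mu$, we may assume $t_1=0$.

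If $S_1\neq\emptyset$, one of $S_1$ and $S\setminus S_1$ is an even set of spin $0$, which is impossible. If $S_1=\emptyset$, then $t_2=l_x$. But $j_0>j_2$, so fewer than $l_x$ edges leave $S_2$. Thus $\Lambda_0$ contributes nothing, and we again have a contradiction. This proves the first statement for all $N$.

For the second statement, we may take $N\ge3$. The least spin $s'$ on $\{3,\dots,N\}$ is either polar or equal to $l_2\ge1$. Realize it, and attach vertex $2$ so that one leg remains. By Lemma A.4, $\theta$ is $1$ or $f_1$, and is nonzero. Joining this leg to vertex $1$ places $1$ next to $2$. ∎

## Appendix B. Proof of Theorem 5.1

**Evaluating patterns.** Consider an outerplanar graph on $2\le N\le n$ vertices with a root edge. Extend it to a triangulated polygon. Each edge carries a polynomial in $\mathbf c_0$, equal to $1$ on added edges. Loops are absorbed into incident edges, and we store both orientations.

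While $N\ge3$, some vertex outside the root edge has exactly two neighbors, and they are adjacent. Summing over it is one matrix product, which we multiply entrywise into the edge between its neighbors. So $n-2$ iterations compute the pattern sum rooted at the root edge. Different patterns run in parallel.

**Part 1.** An invariant polynomial is a combination of Gram monomials in the node vectors. Averaging over permutations and using inclusion-exclusion writes it as a combination of pattern sums on at most $n$ vertices. Apply Theorem 4.1 to each summand, and evaluate as above.

For a field, treat $\langle u,F_i\rangle$ in the same way, with $i$ as a root and $u$ as an extra node of degree one. Deleting $u$ leaves an outerplanar graph with one vertex weight linear in $u$. PPGN with vector features evaluates it.

For $q=1$, we can draw $u$ next to the root. The graph then remains outerplanar when $u$ is deleted and its neighbor is joined to the root. Hence $F_i=\sum_kp_{ik}y_k+p_i'y_i$, where $p_{ik}$ and $p_i'$ are computable. This is WeLNet's pooling:
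$$F_i=\sum_k\Big(p_{ik}-\tfrac1n\sum_jp_{ij}-\tfrac1np_i'\Big)(x_k-x_i).$$

**Part 2.** Consider finite-dimensional representations of a compact group. Every smooth invariant is a smooth function of a finite generating set $\rho$ of polynomial invariants (Schwarz, 1975). Every smooth equivariant map equals $\sum_\alpha g_\alpha(\rho)F^\alpha$, with smooth $g_\alpha$ and a fixed finite set of polynomial equivariant maps $F^\alpha$ (Malgrange; see Poénaru, 1976).

Apply these results to $O(3)\times S_n$ acting on centered configurations, and compute $\rho$ and the $F^\alpha$ by Part 1. Two iterations beyond the first $n-2$ provide the row sums and broadcast $\rho$ to every pair. The final map applies the smooth functions.

**Part 3.** MLPs with a smooth non-polynomial activation are dense in $C^r$ on compact sets (Pinkus, 1999, Theorem 4.1). Sums, products and compositions are continuous in this topology, so we may approximate each pointwise map. For vector features, we approximate the coefficients of the linear features. ∎

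## Appendix C. Proofs of Theorems 6.1 and 6.2

Every Taylor polynomial of $\mathbf c_t(i,j)$ at the origin is a combination of rooted pattern sums with two properties:

- the graph, together with the root edge, has no $K_4$ minor;
- deleting the roots leaves a graph of treedepth at most $t$.

This follows by induction on $t$. Pointwise products compose patterns in parallel, matrix products compose them in series, and the indicator of $i=j$ identifies the roots. In a fixed degree these patterns span a finite-dimensional space, which is closed. It therefore suffices to show that the target lies outside this span.

**Proof of Theorem 6.1.** (1) Regard $u$ as a third vector of node $1$. For a WeLNet, the Taylor terms of $\langle u,F_1\rangle$ are combinations of pattern sums rooted at $1$ with no $K_4$ minor, because pooling adds only a loop or a root edge.

Set any further channels to zero. Each pattern sum is a contraction of $u,y_1,v_1$ with moment tensors $\sum_ky_k^{\otimes a}\otimes v_k^{\otimes b}$. For large $n$, the distinct moments of orders $1$ to $12$, other than $\sum_ky_k=0$, are algebraically independent together with $u,y_1,v_1$. This is standard for uncentered power sums, and centering is a triangular change of variables. We may therefore give them arbitrary complex values.

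Set all these moments to zero except the cubic ones. Choose the cubic ones symmetric and traceless, so that $\sum y_k^{\otimes3}$, $\sum v_k^{\otimes3}$ and $\sum w_k^{\otimes3}$ are the cubes of three pairwise independent null vectors. Then $P\ne0$.

In degree $12$, take the part that is trilinear and alternating in $u,y_1,v_1$. The target gives $P\det(u,y_1,v_1)\ne0$. Apart from isolated vertices, a contributing pattern is a cubic multigraph on four vertices, with an alternating root and three symmetric traceless vertices. It has no loops, and the root has three distinct neighbors. It is therefore $K_4$, a contradiction.

(2) Differentiate in $v_1'$ in the direction $u$, at $v'=0$. Pattern sums with no $K_4$ minor become rooted pattern sums with no $K_4$ minor, and the target becomes $P\det(y_1,v_1,u)$. The argument for (1) excludes this. ∎

**Proof of Theorem 6.2.** Let $2\le a<b$ be the largest consecutive Fibonacci numbers with $2ab\le\min(n,r)$. Split $[n]$ into two parts of size at least $ab$. Substitute $y_i=\tau_ie_+$ on the first part and $y_i=\tau_ie_-$ on the second, with the $\tau_i$ summing to zero on each. Set all other vectors to zero.

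The power sums $p_k,p_k'$ of the two parts are algebraically independent for $2\le k\le ab$. A pattern sum with $ab$ edges becomes a sum, over the proper two-colorings of its graph, of products of power sums indexed by the vertex degrees. For the complete bipartite graph $K_{b,a}$, the monomial $p_a^b(p_b')^a$ appears.

Universality thus requires a bipartite multigraph of treedepth at most $H=T+2$, with $b$ vertices of degree $a$ on one side and $a$ vertices of degree $b$ on the other.

Take a proper nonempty vertex set with $\xi$ and $\eta$ vertices from the two sides, and put $\nu=\xi+\eta\le3a$. At least $|\delta|$ edges leave it, where $\delta=a\xi-b\eta$ is nonzero by coprimality. In particular, the graph is connected. Since $b^2-ab-a^2=\pm1$,
$$a^2(\xi^2-\xi\eta-\eta^2)=\pm\eta^2+\delta\big(a\xi+(b-a)\eta\big).$$
The left side is nonzero, so $a^2\le\nu^2+|\delta|a\nu\le4|\delta|a\nu$. Hence $|\delta|\ge a/(4\nu)$.

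In an elimination tree of height at most $H$, let the subtrees directly below a vertex have sizes $\nu_i$. All edges leaving them end at no more than $H$ ancestors, each of degree at most $2a$. Thus $\sum_i1/\nu_i\le8H$, and
$$1+\sum_i\nu_i\le9H\max_i\nu_i^2 .$$
Iterating gives $a+b\le(9H)^{2^{H-1}}$. Since $a$ has order $\sqrt{\min(n,r)}$, the theorem follows. ∎
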